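\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dt}{\mathrm{d}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Lh}{\widehat{L}_n}
\newcommand{\Qh}{\widehat{Q}}
\newcommand{\rl}{\underline{\rho}}
\newcommand{\ru}{\overline{\rho}}

\begin{document}

\title{\bf Inconsistency of Variational Bayes in State Space Models: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Using two elementary inequalities and one identity, we reprove the results of
Frazier, Loaiza-Maya and Martin on the consistency and inconsistency of
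variational Bayes in state space models. The proofs never compute or track the
optimal variational parameter. Concentration of the idealized variational
posterior follows in two steps, with an exponential rate. In the linear Gaussian
example, inconsistency follows because the data enter the variational criterion
only through an additive constant. The same identity shows that two of the
original assertions, both about the autoregressive parameter, are false as
printed, and we prove corrected versions. The conclusion that the variational
posterior is inconsistent stands.
\end{abstract}

\section{Introduction}

State space models (SSMs) describe a time series through a latent Markov chain
and a vector of global parameters (see \citealp{durbin}, for a review).
Variational Bayes (VB; \citealp{blei}) avoids integrating over the chain by
replacing its conditional distribution with the best member of a tractable
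family. There is one state per observation, so the error made in this way can
grow as fast as the log-likelihood, and can bias inference on the global
parameters (\citealp{wt}; \citealp{turner}; \citealp{westling}; \citealp{balke}).

The main theoretical result of \citet{flm}, FLM hereafter, is the resulting lack
of Bayes consistency. It is stated as a sequence of lemmas. The idealized
variational posterior concentrates at the maximizer of a limiting variational
criterion (their Lemma 3.3), and in a linear Gaussian SSM it fails to concentrate
at the truth (Lemma 3.4). In parallel, the variational point estimator is
consistent if Jensen's gap is negligible (Lemma 3.1), and is inconsistent in the
Gaussian model (Lemma 3.2). The proof of concentration follows the optimal
variational parameter to its limit and then applies Fatou's lemma. The Gaussian
proofs use the marginal likelihood, a recursion for tridiagonal determinants, a
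limit theorem for quadratic forms, an explicit optimizer and a numerical
monotonicity check.

This paper makes three contributions. First, we prove the general results by
bounding the profiled criterion directly, so that convergence of the optimal
variational parameter is neither assumed nor used. Second, we replace all of the
Gaussian calculations by one identity, equation \eqref{eq:id}, which comes from
two second moments. Third, we correct two assertions that this identity shows to
be false: part (ii) of FLM's Lemma 3.2, and the uniqueness of the limiting
maximizer in their Lemma 3.4. Some of their hypotheses also contain misprints or
tacit conditions, and Appendix \ref{app:print} records how we read each one.

Several ingredients are not ours. Theorem \ref{th:point} is FLM's argument in
condensed form, and is the usual one for $M$-estimators
(\citealp[Theorem 5.7]{vdv}). Bounding the numerator and denominator of a
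posterior separately goes back at least to \citet{schwartz} and \citet{berk}.
The closest modern treatments are \citet[Theorem 2]{miller}, which allows
pointwise convergence of the criterion, and \citet{martin}. The profiled
criterion and the idealized posterior appear in \citet{westling} and \citet{wb}.
Finally, the mechanism behind \eqref{eq:id} is akin to posterior collapse in
linear variational autoencoders (\citealp{lucas}; \citealp{wz}). Our proofs
invoke no result from these works, or from FLM.

Throughout, $z_1^n$ stands for $(z_1,\dots,z_n)$, $d$ is a metric on the
parameter space $\Theta$, and $\KL$ is the Kullback--Leibler divergence. The
symbols $o_p$ and $\to_p$ refer to the law of the data. As in FLM, functions are
taken to be measurable and point estimators to exist. Our Theorem 3.$j$
corresponds to their Lemma 3.$j$. All proofs are in Appendix \ref{app:proofs}.

\section{State space models: the exact likelihood}

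Given $\theta\in\Theta$, the states $X_1^n$ form a Markov chain with joint
density $p_\theta(x_1^n)$. Given the states, the observations $Y_t$ are
independent with densities $g_\theta(y_t|x_t)$. The complete data likelihood and
the average observed data log-likelihood are
\[
p_\theta(y_1^n,x_1^n)=p_\theta(x_1^n)\prod_{t=1}^n g_\theta(y_t|x_t),
\qquad
\ell_n(\theta)=\frac1n\log\int p_\theta(y_1^n,x_1^n)\,\dt x_1^n .
\]
The prior is a probability measure $P$ with density $p(\theta)$, and $\theta_0$
is the true parameter.

\section{State space models: variational criteria}

\subsection{Overview}

Let $\{q_\lambda:\lambda\in\Lambda\}$ be any family of densities for $x_1^n$,
possibly depending on $\theta$ and on the data. Write $\E_\lambda$ for
expectation over $X_1^n\sim q_\lambda$, with the data held fixed. The variational
criterion and its profile are
\begin{equation}\label{eq:elbo}
\Lc_n(\theta,\lambda)=\sum_{t=1}^n\E_\lambda\log g_\theta(y_t|X_t)
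-\KL[q_\lambda\|p_\theta(x_1^n)],
\qquad
\Lh(\theta)=\sup_{\lambda\in\Lambda}\Lc_n(\theta,\lambda).
\end{equation}
Since $\Lc_n(\theta,\lambda)=\E_\lambda\log\{p_\theta(y_1^n,X_1^n)/q_\lambda(X_1^n)\}$,
Jensen's inequality gives $\Lh\le n\ell_n$. The difference is Jensen's gap
(\citealp{yang}), and its scaled value at the truth is
\[
\kappa_n=\ell_n(\theta_0)-\Lh(\theta_0)/n\ge0 .
\]

The variational point estimator $\widehat\theta_n$ maximizes
$\Lh(\theta)+\log p(\theta)$. Comparing it with any $\theta'\in\Theta$ gives
\begin{equation}\label{eq:point}
\Lh(\widehat\theta_n)\ge\Lh(\theta')-b(\theta'),
\qquad b(\theta'):=\log\frac{\sup_\Theta p}{p(\theta')}.
\end{equation}
The idealized variational posterior $\Qh$ has density
$\widehat q(\theta)\propto\exp\{\Lh(\theta)\}p(\theta)$. For sets
$A,G\subseteq\Theta$ with $P(G)>0$, restricting the normalizing integral to $G$
gives
\begin{equation}\label{eq:post}
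\Qh(A)\le\frac{\int_Ae^{\Lh}\,\dt P}{\int_Ge^{\Lh}\,\dt P}
\le\frac{\exp\{\sup_A\Lh-\inf_G\Lh\}}{P(G)}.
\end{equation}
To use these two inequalities we need only upper and lower bounds on $\Lh$.

\subsection{Consistency of the point estimator}

\begin{assumption}\label{as:point}
(i) The prior density is bounded, and $p(\theta_0)>0$.
(ii) For a deterministic function $H$,
$\Delta_n:=\sup_\Theta|\ell_n-H|=o_p(1)$.
(iii) For each $\epsilon>0$ there is a $\delta>0$ such that
$H(\theta)\le H(\theta_0)-\delta$ whenever $d(\theta,\theta_0)>\epsilon$.
\end{assumption}

FLM also take $\Theta$ to be compact and $H$ to be continuous. Neither is needed
to show that a negligible gap gives consistency.

\begin{theorem}\label{th:point}
Under Assumption \ref{as:point},
$H(\theta_0)-H(\widehat\theta_n)\le\kappa_n+2\Delta_n+b(\theta_0)/n$. In
particular, $\kappa_n=o_p(1)$ implies $\widehat\theta_n\to_p\theta_0$.
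\end{theorem}

We turn to FLM's example, and to the identity on which all of its analysis rests.

\begin{example}[Linear Gaussian model]\label{ex:lg}
Let $\theta=(\rho,\alpha)$, let $\sigma_0>0$ be known, and let
\[
X_1\sim N(0,\sigma_0^2),\qquad X_{t+1}=\rho X_t+\sigma_0\epsilon_t,\qquad
Y_t=\alpha X_t+\sigma_0\eta_t,
\]
with independent standard normal errors. For $|\lambda|<1$ put
$v=1/(1-\lambda^2)$. The density $q_\lambda$ is centred Gaussian with covariances
$\sigma_0^2v\lambda^{|i-j|}$. It is thus a stationary autoregression: each $X_t$
is $N(0,\sigma_0^2v)$, and $X_{t+1}-\lambda X_t$ is $N(0,\sigma_0^2)$
independently of $X_1^t$. Hence
\begin{align*}
\E_\lambda(y_t-\alpha X_t)^2&=y_t^2+\alpha^2\sigma_0^2v,\\
\E_\lambda(X_{t+1}-\rho X_t)^2&=\E_\lambda(X_{t+1}-\lambda X_t)^2
+(\rho-\lambda)^2\sigma_0^2v .
\end{align*}
By the first line, the sum in \eqref{eq:elbo} equals $c_n-n\alpha^2v/2$, where
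\[
c_n=-\frac n2\log(2\pi\sigma_0^2)-\frac1{2\sigma_0^2}\sum_{t=1}^ny_t^2 .
\]
Both $q_\lambda$ and $p_\theta(x_1^n)$ are products of an initial density and
$n-1$ Gaussian transition densities with variance $\sigma_0^2$. By the second
line, each transition contributes $(\rho-\lambda)^2v/2$ to the divergence in
\eqref{eq:elbo}. The initial densities contribute
\[
k(\lambda):=\KL[N(0,\sigma_0^2v)\|N(0,\sigma_0^2)]=(v-1-\log v)/2 .
\]
Therefore
\begin{equation}\label{eq:id}
\boxed{\;\Lc_n(\theta,\lambda)=c_n
-\frac{n\alpha^2+(n-1)(\rho-\lambda)^2}{2(1-\lambda^2)}-k(\lambda).\;}
\end{equation}
The function $k$ is continuous, vanishes at zero, and increases strictly to
infinity as $|\lambda|$ increases to one. In particular, the supremum of
\eqref{eq:id} over $\lambda\in[0,1)$ is attained.

The data appear in \eqref{eq:id} only through $c_n$, which affects neither
$\widehat\theta_n$ nor $\Qh$. Whatever is observed, the criterion pulls $\alpha$
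to zero and $\rho$ to $\lambda$.

\begin{theorem}\label{th:lgpoint}
Let $|\rho_0|<1$ and $n\ge2$. Suppose that one coordinate of $\theta$ is known,
and that the other ranges over an interval containing zero and its true value,
with a positive and bounded prior density.
\begin{enumerate}
\item[(i)] If $\rho_0$ is known and $\lambda$ is fixed, then
$n\widehat\alpha^2\le2b(0)$. Thus $\widehat\alpha$ is consistent if and only if
$\alpha_0=0$.
\item[(ii)] If $\alpha_0=0$ is known and $\lambda$ is fixed at $\rho_0$, then
$(n-1)(\widehat\rho-\rho_0)^2\le2b(\rho_0)$. Thus $\widehat\rho$ is consistent
for every $\rho_0$.
\item[(iii)] If $\alpha_0=0$ is known, $\lambda$ is optimized over $[0,1)$ and
the prior is uniform, then $\widehat\rho=0$. Thus $\widehat\rho$ is consistent if
and only if $\rho_0=0$.
\end{enumerate}
\end{theorem}

Part (i) contains FLM's Lemma 3.2(i), which is the case $\lambda=\rho_0=0$.
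Their Lemma 3.2(ii) asserts inconsistency for $\rho_0\ne0$ in the setting of our
part (ii), and is therefore false. Part (iii) recovers their conclusion when
$\lambda$ is optimized.
\end{example}

\subsection{Concentration and inconsistency of the variational posterior}

\begin{assumption}\label{as:post}
There are a deterministic function $\Lc:\Theta\times\Lambda\to\mathbb R$, with
finite profile $L(\theta)=\sup_\lambda\Lc(\theta,\lambda)$, and a point
$\theta_\star\in\Theta$ with the following properties.
(i) $r_n:=\sup_{\Theta\times\Lambda}|\Lc_n/n-\Lc|=o_p(1)$.
(ii) For each $\epsilon>0$ there is a $\delta>0$ such that
$L(\theta)\le L(\theta_\star)-\delta$ whenever $d(\theta,\theta_\star)>\epsilon$.
(iii) $P\{\theta:L(\theta)>L(\theta_\star)-\delta\}>0$ for each $\delta>0$.
\end{assumption}

These are parts (ii) and (iii) of FLM's Assumption 3.2, where $L(\theta)$ is
written $\Lc[\theta,\lambda(\theta)]$ (see Appendix \ref{app:print}). We drop
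their part (i), uniform convergence of the optimal $\lambda$, and their part
(iv), finiteness of the normalizing constant. The set $\Lambda$ needs no
topology.

\begin{theorem}\label{th:post}
Under Assumption \ref{as:post}, for each $\epsilon>0$ there is a $\gamma>0$ such
that, with probability tending to one, $\Qh$ is well defined and
\[
\Qh\{\theta:d(\theta,\theta_\star)>\epsilon\}\le e^{-\gamma n}.
\]
If Assumption \ref{as:point} also holds and $\theta_\star\ne\theta_0$, then
$\kappa_n$ converges in probability to a positive constant.
\end{theorem}

So $\Qh$ is Bayes consistent exactly when $\theta_\star=\theta_0$, and a
negligible gap ensures this. In the Gaussian model, \eqref{eq:id} shows directly
that consistency fails.

\begin{example}[Linear Gaussian model, continued]
Let both parameters be unknown, with $\Lambda=[0,1)$ and
$\Theta=[\rl,\ru]\times[0,\overline\alpha]$, where $0<\rl<\ru<1$ and
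$\overline\alpha>0$. By \eqref{eq:id}, the limit criterion is, up to an additive
constant,
\begin{equation}\label{eq:lim}
\Lc(\theta,\lambda)=\lim_{n\to\infty}\frac{\Lc_n(\theta,\lambda)-c_n}{n}
=-\frac{\alpha^2+(\rho-\lambda)^2}{2(1-\lambda^2)}.
\end{equation}
FLM take $\sigma_0=1$ and $\rl$ close to zero. We need neither restriction.

\begin{theorem}\label{th:lgpost}
The following hold for every sequence of observations.
\begin{enumerate}
\item[(i)] For each $n\ge2$, the unique maximizer of $\Lh$ is
$\theta_\star=(\rl,0)$. This point also maximizes the limiting profile $L$, whose
set of maximizers is $[\rl,\ru]\times\{0\}$.
\item[(ii)] If $p>0$, then $\Qh\{\alpha>\epsilon\}\to0$ exponentially fast for
each $\epsilon>0$. Hence $\Qh$ is inconsistent whenever $\alpha_0>0$.
\item[(iii)] If $0<m\le p\le M<\infty$, then the marginal density of $\rho$ under
$\Qh$ is bounded uniformly in $n$ and in the data. Hence $\Qh$ is inconsistent
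for every $\theta_0\in\Theta$.
\end{enumerate}
\end{theorem}

FLM's point $(\rl,0)$ is thus the unique maximizer at every sample size $n\ge2$,
although not in the limit. Their Lemma 3.4 concludes that $\Qh$ puts positive
mass off $\theta_0$ when $\theta_0\ne(\rl,0)$. Taken literally, this holds
because $\Qh$ has a density. Parts (ii) and (iii) give the intended, stronger
conclusion that $\Qh$ does not concentrate at $\theta_0$.

The consequence for the states holds for any value of $\lambda$.

\begin{corollary}\label{cor:state}
Fix $\lambda\in[0,1)$ and $n\ge2$, and let $\pi(x_n|\theta_0,y_1^n)$ be the exact
conditional density of $X_n$. Then
$\KL[\pi(x_n|\theta_0,y_1^n)\|q_\lambda(x_n)]>0$ almost surely, unless
\begin{equation}\label{eq:exc}
\alpha_0=0\quad\text{and}\quad(1-\lambda^2)\sum_{j=0}^{n-1}\rho_0^{2j}=1,
\end{equation}
in which case the divergence is zero.
\end{corollary}

The value of $\lambda$ used in FLM's Corollary 3.1 never satisfies
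\eqref{eq:exc} (see Appendix \ref{app:print}), so their inequality holds almost
surely.
\end{example}

\section{Implications}

\subsection{The role of Jensen's gap}\label{sec:gap}

A negligible gap is sufficient for consistency at a given $\theta_0$, but it is
not necessary. In Theorem \ref{th:lgpoint}(i), take $\alpha_0=0$ and
$\lambda\ne\rho_0$. Then $n\ell_n(\theta_0)=c_n$, and \eqref{eq:id} gives
\[
\kappa_n\to\frac{(\rho_0-\lambda)^2}{2(1-\lambda^2)}>0,
\]
yet $\widehat\alpha$ is consistent. The size of the gap at $\theta_0$ therefore
cannot establish inconsistency. What matters is how the criterion varies with
$\theta$, and this can be seen without evaluating the likelihood.

\subsection{The choice of variational family}

The Gaussian example fails because its variational mean is fixed at zero. For
any family of centred densities with finite second moments, chosen without
reference to the data, the cross term $\alpha y_t\E_\lambda X_t$ vanishes and the
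data again enter only through $c_n$. The example therefore does not count against
Gaussian approximations in general. The exact conditional law of the states is
Gaussian in this model, so the family of all Gaussian densities has zero gap. For
families whose means adapt to the data, see \citet{wt} on the mean-field case and
\citet{wbpy} on families that retain the dependence between states.

\section{Discussion}

We have derived the consistency theory of FLM from inequalities \eqref{eq:point}
and \eqref{eq:post}. The bounds that they require come from Jensen's inequality
for the point estimator, from taking suprema in a uniform approximation for the
posterior, and from identity \eqref{eq:id} in the Gaussian model. For the general
results the method is classical, and the gain is the removal of steps and
hypotheses. For the Gaussian results the argument differs from FLM's and is exact
at each sample size. FLM's numerical comparisons use other variational families
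and are not affected by our corrections.

\appendix

\section{Further details on the original statements}\label{app:print}

Nothing in this appendix is used in the proofs.

\subsection{Hypotheses}

\paragraph{Misprints.}
In FLM's Assumption 3.1(iii) we read $d(\theta,\theta_0)>\epsilon$ for
$d(\theta,\theta_0)>\delta$. In their Assumption 3.2(ii)(a) we read a supremum for
the infimum. Their proofs use both conditions in these forms. In their Assumption
3.2(iii) we reverse the sign of the difference. As printed, that condition holds
even for a prior that vanishes near $\theta_\star$, for which concentration at
$\theta_\star$ is impossible.

\paragraph{The prior.}
FLM write $0<p(\theta)<\infty$ and use this to treat
$n^{-1}\log p(\widehat\theta_n)$ as $o(1)$. We accordingly take $p$ to be bounded
above.

\paragraph{The limiting profile.}
FLM introduce $\lambda(\theta)$ as the limit of a maximizer
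$\widehat\lambda_n(\theta)$ of $\Lc_n(\theta,\cdot)$, and their proof uses
$\Lc[\theta,\widehat\lambda_n(\theta)]\to_p\Lc[\theta,\lambda(\theta)]$. Since
\[
0\le L(\theta)-\Lc[\theta,\widehat\lambda_n(\theta)]\le2r_n,
\]
that step is valid if and only if $\Lc[\theta,\lambda(\theta)]=L(\theta)$. This
is our reading. It holds whenever $\Lc(\theta,\cdot)$ is continuous, and it is how
FLM define $\lambda(\theta)$ in their example.

Without it their Lemma 3.3 can fail. In Example \ref{ex:lg}, let $\alpha_0=0$ be
known and let $\rho$ have a uniform prior on $[0,1/4]$. Relabel the family by
$\Lambda=[0,1]$, so that the label $0$ denotes the autoregression with
coefficient $1/2$ and every other label denotes the one with coefficient $0$. By
\eqref{eq:id}, $\widehat\lambda_n=1/n$ is optimal for all $\rho$, so
$\lambda(\rho)=0$. Up to a constant, $\Lc(\rho,0)=-\frac23(\rho-\frac12)^2$,
which is maximized at $1/4$. But
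$\widehat q(\rho)\propto e^{-(n-1)\rho^2/2}$ concentrates at $0$.

\subsection{Conclusions}

\paragraph{Lemma 3.2(ii).}
FLM's proof takes $\E_{\rho_0}(X_{t+1}-\rho_0X_t)^2$ to be
$\sigma_0^2(1-\rho_0^2)$, whereas for the stated family it is $\sigma_0^2$. It
then infers inconsistency from a non-vanishing gap, which Section \ref{sec:gap}
shows to be insufficient. By \eqref{eq:id}, the scaled gap in this case is
$\kappa_n=k(\rho_0)/n\to0$, in agreement with the consistency found in Theorem
\ref{th:lgpoint}(ii).

\paragraph{Lemma 3.4.}
FLM's limit criterion contains $1+\alpha^2+\rho^2-\rho\lambda$, obtained from a
trace involving a tridiagonal matrix. Both off-diagonals contribute to that
trace, so the last term should be $2\rho\lambda$. With this change their
criterion agrees with \eqref{eq:lim} up to a constant, and its profile is flat
along $\alpha=0$.

\paragraph{Corollary 3.1.}
FLM's formula for $\lambda(\theta_\star)$ simplifies to
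\[
\frac{\rl}{1+\rl^2+(1+\rl^2+\rl^4)^{1/2}}\le\frac{\rl}{2}\le\frac{\rho_0}{2}.
\]
For this value the product in \eqref{eq:exc} is at least
$(1-\rho_0^2/4)(1+\rho_0^2)>1$, so the exception does not arise. For the
corrected value $\lambda(\theta_\star)=\rl$ it can arise, for instance when
$\alpha_0=0$, $n=2$ and $\rho_0^2=\rl^2/(1-\rl^2)$.

\section{Technical results: proofs}\label{app:proofs}

\begin{proof}[Proof of Theorem \ref{th:point}]
By Jensen's inequality and \eqref{eq:point},
\[
n\ell_n(\widehat\theta_n)\ge\Lh(\widehat\theta_n)\ge\Lh(\theta_0)-b(\theta_0)
=n\ell_n(\theta_0)-n\kappa_n-b(\theta_0).
\]
Divide by $n$ and replace $\ell_n$ by $H$ at both ends, at a cost of
$2\Delta_n$. This gives the bound, and Assumption \ref{as:point}(iii) turns it
into consistency.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:post}]
Two functions of $\lambda$ that differ by at most $r_n$ have suprema that differ
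by at most $r_n$. Hence
\[
\sup_\Theta|\Lh/n-L|\le r_n .
\]
When $r_n<\infty$, it follows that $\Lh$ is finite and at most
$n\{L(\theta_\star)+r_n\}$, so $\Qh$ is well defined. Take $\delta$ from
Assumption \ref{as:post}(ii), and apply \eqref{eq:post} with
$A=\{d(\theta,\theta_\star)>\epsilon\}$ and
$G=\{L(\theta)>L(\theta_\star)-\delta/2\}$:
\[
\Qh(A)\le e^{-n(\delta/2-2r_n)}/P(G).
\]
As $P(G)>0$ and $r_n=o_p(1)$, the first claim holds with $\gamma=\delta/4$.

For the second, letting $n\to\infty$ in $\Lh/n\le\ell_n$ gives $L\le H$. If
$\theta_\star\ne\theta_0$, then
$L(\theta_0)\le L(\theta_\star)\le H(\theta_\star)<H(\theta_0)$, and so
$\kappa_n\to_pH(\theta_0)-L(\theta_0)>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lgpoint}]
Regard $\Lh$ as a function of the unknown coordinate. In cases (i) and (ii),
\eqref{eq:id} gives, respectively,
\[
\Lh(0)-\Lh(\alpha)\ge n\alpha^2/2,\qquad
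\Lh(\rho_0)-\Lh(\rho)\ge(n-1)(\rho-\rho_0)^2/2 .
\]
Now apply \eqref{eq:point}. In case (iii), \eqref{eq:id} is at most $c_n$, with
equality exactly at $\rho=\lambda=0$. Since the supremum over $\lambda$ is
attained, zero is the only maximizer of $\Lh$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lgpost}]
(i) Let $\theta\ne\theta_\star$, and let $\lambda$ attain $\Lh(\theta)$. If
$\lambda\le\rl$, replacing $\theta$ by $\theta_\star$ increases neither square in
the numerator of \eqref{eq:id} and strictly decreases one of them. If
$\lambda>\rl$, then
\[
\Lc_n(\theta,\lambda)\le c_n-k(\lambda)<c_n-k(\rl)=\Lc_n(\theta_\star,\rl).
\]
In both cases $\Lh(\theta)<\Lh(\theta_\star)$. In the limit, \eqref{eq:lim} gives
$L(\rho,\alpha)\le-\alpha^2/2$, and the choice $\lambda=\rho$ gives $L(\rho,0)=0$.

(ii) Put $s=(1-\ru^2)^{1/2}$ and $K=k(\ru)$. In \eqref{eq:id}, take
$\lambda=\rho$ for a lower bound, and use $1-\lambda^2\le1$ and $k\ge0$ for an
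upper bound:
\begin{equation}\label{eq:sand}
-\frac{n\alpha^2}{2s^2}-K\le\Lh(\rho,\alpha)-c_n\le-\frac{n\alpha^2}{2}.
\end{equation}
With $G=\{\alpha\le s\epsilon/2\}$, inequality \eqref{eq:post} now gives
$\Qh\{\alpha>\epsilon\}\le e^{K-3n\epsilon^2/8}/P(G)$.

(iii) By \eqref{eq:sand}, $\Lh(\rho,\alpha)\le\Lh(\rho',s\alpha)+K$ for all
$\rho,\rho'\in[\rl,\ru]$. Hence
$\widehat q(\rho,\alpha)\le(M/m)e^K\,\widehat q(\rho',s\alpha)$. Integrating over
$(\rho',\alpha)\in\Theta$, and using that $\widehat q$ has total mass one, gives
\[
\int_0^{\overline\alpha}\widehat q(\rho,\alpha)\,\dt\alpha
\le C:=\frac{Me^K}{ms(\ru-\rl)} .
\]
Thus $\Qh\{|\rho-\rho_0|\le\epsilon\}\le2C\epsilon$ for all $n$ and all
$\epsilon>0$, which rules out concentration at $\theta_0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:state}]
The divergence vanishes if and only if the two laws coincide, and
$q_\lambda(x_n)$ is $N(0,\sigma_0^2/(1-\lambda^2))$. Under the true model,
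$Z=\E(X_n|Y_1^n)$ is a centred Gaussian variable with
$\E(ZY_n)=\E(X_nY_n)=\alpha_0\E X_n^2$. If $\alpha_0\ne0$, then $Z$ is
nondegenerate, so the two laws have different means almost surely. If
$\alpha_0=0$, then $X_n$ is independent of the data, with law
$N(0,\sigma_0^2\sum_{j=0}^{n-1}\rho_0^{2j})$. Equating the variances gives
\eqref{eq:exc}.
\end{proof}

\end{document}
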